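# Regular and efficient inference for convex identified sets with flat faces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The support function of a convex identified set is not differentiable when a flat face has an estimated slope, as in random design interval regression. We show that this obstruction belongs to the support function and not to the set. The distance to the set from a surrounding sphere preserves the Hausdorff metric, and it is differentiable exactly when the set moves, to first order, along vector fields. We characterize all possible derivatives and give a necessary and sufficient rank condition for smooth convex inequalities satisfying Slater's condition. For differentiable sets with an efficiently estimated parameter, the plug-in set is locally asymptotically minimax in Hausdorff distance for bounded losses. For just-identified interval regression with arbitrary regressors, under moment and rank bounds, we obtain a linear expansion with a uniform remainder of order $\log n/n$. Under a further nondegeneracy bound, Dirichlet credible sets of level above one half have uniformly exact asymptotic coverage, without jittering or tuning.

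*JEL classification:* C11, C13, C14

*Keywords:* Partial identification; Support function; Flat faces; Bernstein–von Mises theorem; Semiparametric efficiency

## 1. Introduction

Inference on a convex identified set $\Theta(\phi)\subset\mathbb R^d$ usually goes through its support function $S_{\Theta(\phi)}(\nu)=\max_{\theta\in\Theta(\phi)}\nu^T\theta$. Liao and Simoni (2019), henceforth LS, prove that Bayesian credible sets (BCS) for $\Theta(\phi)$ have exact frequentist coverage under a local linear approximation (LLA) of this function in $\phi$. They also observe that the LLA fails in one of their leading examples, interval regression with a random design. There they give up joint inference, and either fix the design or treat one coefficient at a time.

We ask whether such a failure says anything about the set itself. Take the rotating segment $\Theta(\phi)=\{(t,\phi t):|t|\le1\}$. Its support function in the vertical direction is $|\phi|$, which has a kink at zero. Its distance from the point $(0,R)$ is $R/\sqrt{1+\phi^2}$ for small $\phi$, which is smooth. A half-plane can touch a whole face, whereas a ball touches a convex set at one point.

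This suggests replacing the support function of a set $K$ by

$$S^R_K(u):=R-d(Ru,K),\qquad \|u\|=1, \tag{1.1}$$

where $R$ is fixed and $K$ lies inside the sphere of radius $R$. We call (1.1) the *support function at range $R$*. It tends to $S_K$ as $R\to\infty$, but no limit is needed: for every such $R$, it gives exactly the same Hausdorff distances and inclusions as $S_K$. We show that it supports a Gaussian limit theory and an efficiency theory that allow flat faces with estimated slopes.

### 1.1. Overview of our results

*Differentiability.* The LLA at range $R$ does not depend on the finite value of $R$. It holds if and only if the set is transported, to first order, by vector fields (Theorem 3.1). The derivative is a velocity $v(\theta,\nu)$, indexed by a boundary point and a normal at that point. The condition of LS is the special case in which $v$ does not depend on $\theta$ (Theorem 3.2). The possible velocities are exactly the continuous functions that are linear on normal cones and affine on faces (Theorem 3.3).

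*Verification.* For $C^1$ convex inequalities with a compact solution set and a Slater point, differentiability is equivalent to a rank condition (Theorem 3.4). In the random design model of LS, with $d\ge2$ and intervals of positive width, their LLA fails at every parameter value and ours holds at every parameter value. We also determine which subvectors have differentiable identified sets (Corollary 3.1).

*Coverage properties.* For differentiable sets with a nondegenerate limit, a Bernstein–von Mises (BvM) theorem for $\phi$ implies exact coverage of the unmodified BCS of LS (Theorem 4.1). For just-identified linear models, including the sharp set of interval regression, we prove a distribution-free linear expansion. It gives exact coverage uniformly over a class defined only by moment, rank and nondegeneracy bounds (Theorem 4.2). Regressors may be discrete, and the set may shrink to a point. All coverage statements are for levels above one half.

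*Efficiency.* In both settings we prove a convolution theorem and a local asymptotic minimax theorem in Hausdorff distance (Theorem 5.1). The plug-in set attains the bounds, provided in the first setting that $\phi$ is estimated efficiently. So the set can be estimated regularly and efficiently in models where its support function cannot.

### 1.2. Related literature

Beresteanu and Molinari (2008) and Bontemps et al. (2012) developed the support function approach to interval regression. Their Gaussian limits require the absence of flat faces, which discrete regressors create. Chandrasekhar et al. (2012) handle discrete regressors by jittering, at the price of a conservative confidence set. Semenova (2023) assumes a smooth boundary and notes the difficulty with discrete variables.

Kaido and Santos (2014) derived the efficiency bound for the support function, under conditions that exclude flat faces with estimated slopes. Nondifferentiability rules out regular estimation (van der Vaart, 1991; Hirano and Porter, 2012), and generally makes the bootstrap and the posterior inconsistent for the sampling law (Fang and Santos, 2019; Kitagawa et al., 2020).

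The closest idea is due to Gafarov (2019). He restores asymptotic normality for a scalar bound in affine inequality models by adding a vanishing quadratic penalty, and he controls the resulting bias. Our device also curves the objective. The difference is that the curvature stays fixed, and it causes no bias when the target is the whole set. Molchanov (1998) and Chernozhukov et al. (2015) obtain Hausdorff limit laws for sets defined by one inequality. The latter treat several inequalities by conservative smoothing.

The geometric tools are classical. They include the parametrization of normals by nearest points (Schneider, 2014) and the sensitivity analysis of optimal values (Danskin, 1967; Bonnans and Shapiro, 2000). Aubin (1999) differentiates sets along vector fields, and Khmaladze (2007) differentiates them in measure along normals. To our knowledge, the characterizations in Section 3, the uniform result of Theorem 4.2 and the efficiency bound with estimated flat faces are new.

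Section 2 sets up the models. Section 3 studies differentiability, Section 4 coverage and Section 5 efficiency. Section 6 concludes, and the proofs are in the Appendix.

Throughout, $\mathbb S^d$ is the unit sphere of $\mathbb R^d$, $d_H$ is the Hausdorff distance, $K^\epsilon=\{\theta:d(\theta,K)\le\epsilon\}$, and $Ff=\int f\,dF$. The data $X_1,\dots,X_n$ are i.i.d. with law $F_0$ and empirical distribution $\hat F$.

## 2. General setup

### 2.1. The model

We consider two settings. In each, $\Theta_0$ is the true set, $\hat\Theta$ is the plug-in estimator, and $\Theta^*$ is a posterior draw.

**Setting I (finite-dimensional parameter).** The set $\Theta(\phi)$ depends measurably on $\phi\in\mathbb R^{d_\phi}$, and $\hat\Theta=\Theta(\hat\phi)$. Write $K=\Theta(\phi_0)$ and $K_h=\Theta(\phi_0+h)$. For all small $h$, the set $K_h$ is nonempty, compact and convex. It lies in the interior of a closed ball $B$ of radius $R_0$ centered at the origin.

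**Assumption 2.1.** (i) $\sqrt n(\hat\phi-\phi_0)$ converges in law to $\mathcal Z\sim\mathcal N(0,I_0^{-1})$. (ii) The posterior of $\sqrt n(\phi-\hat\phi)$ converges weakly, in probability, to the same law.

**Setting II (linear model, nonparametric prior).** Each observation determines a $d\times d$ matrix $\mathbf M(X)$ and a nonempty compact convex set $\mathbf G(X)\subset\mathbb R^d$. Put

$$\Theta(F)=M_F^{-1}G_F,\qquad M_F=F\mathbf M,\qquad S_{G_F}(a)=F S_{\mathbf G}(a).$$

Let $L(X)=\|\mathbf M(X)\|+\max_{y\in\mathbf G(X)}\|y\|$. For constants $C_0\ge1$ and $\delta>0$, define

$$\mathcal F=\{F: FL^{2+\delta}\le C_0,\ \|M_F^{-1}\|\le C_0\}.$$

Here $\hat\Theta=\Theta(\hat F)$ and $\Theta^*=\Theta(F^*)$. The draw $F^*$ comes from the posterior of a Dirichlet process prior with a fixed finite base measure $\mu$ satisfying $\mu L<\infty$. The case $\mu=0$ is the Bayesian bootstrap.

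**Example 2.1** (*Interval regression*). Let $Y\in[Y_1,Y_2]$ be unobserved, and suppose $EZ(Y-x^T\theta)=0$ with $Z,x\in\mathbb R^d$. The sharp identified set is $\Theta(F)$ with $\mathbf M=Zx^T$ and $\mathbf G=\{Zy:Y_1\le y\le Y_2\}$. For $Z\ge0$, LS use the outer set obtained from the box $\mathbf G=[ZY_1,ZY_2]$. Setting II covers both. □

Let $q_\tau$ and $\tilde q_\tau$ be the posterior $1-\tau$ quantiles of

$$J=\sqrt n\max_{\nu\in\mathbb S^d}\big(S_{\Theta^*}(\nu)-S_{\hat\Theta}(\nu)\big),\qquad \tilde J=\sqrt n\,d_H(\Theta^*,\hat\Theta).$$

The BCS of LS is $\hat\Theta^{q_\tau/\sqrt n}$, and their uniform band is $S_{\hat\Theta}\pm\tilde q_\tau/\sqrt n$. On events of vanishing probability where a set is empty or undefined, any convention may be used.

### 2.2. The support function at finite range

Let $K$ be nonempty, compact, convex and inside the open ball of radius $R$. Its normal bundle is

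$$N(K)=\{(\theta,\nu)\in K\times\mathbb S^d:\nu^T\theta=S_K(\nu)\}.$$

The *face* with normal $\nu$ is $\{\theta:(\theta,\nu)\in N(K)\}$.

For $u\in\mathbb S^d$, let $\theta_K(u)$ be the point of $K$ nearest to $Ru$, and write $Ru=\theta_K(u)+r_K(u)\nu_K(u)$ with $r_K(u)>0$ and $\|\nu_K(u)\|=1$. These quantities are jointly continuous in $(K,u)$, because nearest points are unique.

For $\|y\|<R$, let $u(y,\nu)$ be the unit vector such that $Ru(y,\nu)$ lies on the ray from $y$ in direction $\nu$. The map $u\mapsto(\theta_K(u),\nu_K(u))$ is a homeomorphism from $\mathbb S^d$ onto $N(K)$, with inverse $u(\cdot,\cdot)$.

**Proposition 2.1.** *For any two such sets $K$ and $K'$,*

$$\max_u\big(S^R_{K'}(u)-S^R_K(u)\big)=\max_\nu\big(S_{K'}(\nu)-S_K(\nu)\big).$$

*In particular, $\|S^R_{K'}-S^R_K\|_\infty=d_H(K',K)$.*

Thus $J$, $\tilde J$ and the BCS are unchanged when $S$ is replaced by $S^R$.

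## 3. Differentiable identified sets

In this section we work in Setting I. For $R>R_0$, say that LLA($R$) holds if there is a continuous function $A^R$ such that

$$\max_{u\in\mathbb S^d}\big|S^R_{K_h}(u)-S^R_K(u)-A^R(u)^Th\big|=o(\|h\|).$$

Let LLA($\infty$) be the same statement for the ordinary support function. It is Assumption 4.1 of LS with one of the two parameter values fixed at $\phi_0$, so their assumption implies it.

**Theorem 3.1.** *The following are equivalent.*

*(a) LLA($R$) holds for some finite $R>R_0$.*

*(b) LLA($R$) holds for every finite $R>R_0$.*

*(c) For every $\epsilon>0$ there is a continuous $V:\mathbb R^d\to\mathbb R^{d\times d_\phi}$ such that*

$$\limsup_{h\to0}\ \|h\|^{-1}d_H\big(K_h,\{\theta+V(\theta)h:\theta\in K\}\big)\le\epsilon .$$

*In that case $v(\theta,\nu):=A^R(u(\theta,\nu))$, for $(\theta,\nu)\in N(K)$, does not depend on $R$.*

We then call the set *differentiable* at $\phi_0$, with *velocity* $v$. We extend $v$ to normals of any length by positive homogeneity. Condition (c) mentions no representation of the set, so the notion is intrinsic.

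The velocity governs the bounds on all smooth transformations of $\theta$.

**Theorem 3.2** (*Scalar functions and subvectors*).

*(i) Suppose the set is differentiable. For $g\in C^1(B)$, with $\mathcal M(g)=\arg\max_Kg$,*

$$\max_{K_h}g-\max_Kg=\max_{\theta\in\mathcal M(g)}v(\theta,\nabla g(\theta))^Th+o(\|h\|).$$

*For a compact family $\mathcal G\subset C^1(B)$, these bounds have a linear expansion that is uniform and continuous in $g$ if and only if $v(\theta,\nabla g(\theta))$ is constant on $\mathcal M(g)$ for each $g\in\mathcal G$.*

*(ii) LLA($\infty$) holds if and only if the set is differentiable and $v(\cdot,\nu)$ is constant on each face.*

*(iii) Suppose the set is differentiable and $\Pi$ selects $m$ coordinates. Then $\Pi\Theta(\cdot)$ is differentiable if and only if, for each $\eta\in\mathbb S^m$, the function $v(\cdot,\Pi^T\eta)$ on the face with normal $\Pi^T\eta$ depends on $\theta$ only through $\Pi\theta$.*

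So the condition of LS combines two requirements: the set is differentiable, and its faces do not tilt. Only the first is needed for inference on the set.

**Theorem 3.3** (*The possible velocities*). *Let $K$ be nonempty, compact and convex. A continuous function $v$ on $N(K)$ is the velocity of some differentiable family through $K$ if and only if it is linear in $\nu$ on each normal cone and affine in $\theta$ on each face.*

### 3.1. Verifying differentiability in inequality models

**Theorem 3.4.** *Let $\Theta(\phi)=\{\theta\in\mathbb R^d:\Psi_i(\theta,\phi)\le0,\ i\le k\}$, where each $\Psi_i$ is $C^1$ and convex in $\theta$. Suppose that $K$ is compact and that $\max_i\Psi_i(\bar\theta,\phi_0)<0$ for some $\bar\theta$. The set is differentiable at $\phi_0$ if and only if, at every $\theta\in K$,*

$$\sum_ic_i\nabla_\theta\Psi_i(\theta,\phi_0)=0\quad\Longrightarrow\quad\sum_ic_i\nabla_\phi\Psi_i(\theta,\phi_0)=0, \tag{3.1}$$

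*where the sums run over the constraints binding at $\theta$ and the $c_i$ are real. In that case*

$$v(\theta,\nu)=-\sum_i\lambda_i\nabla_\phi\Psi_i(\theta,\phi_0)$$

*for any $\lambda\ge0$, supported on the binding constraints, with $\nu=\sum_i\lambda_i\nabla_\theta\Psi_i(\theta,\phi_0)$.*

Linear independence of the binding gradients in $\theta$ implies (3.1). Neither strict convexity nor strict complementarity is required.

### 3.2. The random design interval regression

The model in Section 4.1.2 of LS is $\Theta(\phi)=\{\theta:\phi_1\le\Sigma\theta\le\phi_2\}$. Here $\phi$ collects $\phi_1$, $\phi_2$ and the symmetric matrix $\Sigma=Exx^T$.

**Corollary 3.1.** *Suppose that at $\phi_0$ the matrix $\Sigma$ is nonsingular and $\phi_1<\phi_2$ in every coordinate.*

*(i) The set is differentiable.*

*(ii) If $d\ge2$, LLA($\infty$) fails.*

*(iii) The identified set of a subvector of length $m$ is differentiable if and only if all $m\times m$ minors of the corresponding $m$ rows of $\Sigma^{-1}$ are nonzero.*

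For $m=1$, part (iii) shows that the sufficient condition in Lemma 4.2 of LS is also necessary. For $m=d$ the condition holds automatically. The joint problem is therefore always regular in this model, while marginal problems need not be.

## 4. Large sample coverages

We study the sampling and posterior processes

$$\mathbb G_n=\sqrt n\,(S^R_{\hat\Theta}-S^R_{\Theta_0}),\qquad \mathbb G_n^*=\sqrt n\,(S^R_{\Theta^*}-S^R_{\hat\Theta})$$

in $C(\mathbb S^d)$, and the two coverage statements

$$P\big(\Theta_0\subset\hat\Theta^{q_\tau/\sqrt n}\big)\to1-\tau,\qquad P\big(\sqrt n\,d_H(\hat\Theta,\Theta_0)\le\tilde q_\tau\big)\to1-\tau. \tag{4.1}$$

**Theorem 4.1** (*BvM and coverage*). *In Setting I, suppose that the set is differentiable and Assumption 2.1 holds. Let $R>R_0$ and $\mathbb G(u)=A^R(u)^T\mathcal Z$. Then $\mathbb G_n$ converges weakly to $\mathbb G$, and the posterior of $\mathbb G^*_n$ converges weakly to the same limit in probability. If $\mathbb G$ is not identically zero and $0<\tau<1/2$, then (4.1) holds.*

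In Setting II more is true. Fix $R\ge C_0^2+2$ and define

$$\psi(a,\theta)(X)=S_{\mathbf G(X)}(a)-a^T\mathbf M(X)\theta,\qquad p_F(u)=\big((M_F^{-1})^T\nu_{\Theta(F)}(u),\ \theta_{\Theta(F)}(u)\big).$$

The influence function is $f_u=\psi(p_{F_0}(u))$, which has mean zero. For the sharp set of Example 2.1, with $(a,\theta)=p_{F_0}(u)$, it is

$$f_u=a^TZ\,(Y_a-x^T\theta),\qquad Y_a=Y_2\,1\{a^TZ>0\}+Y_1\,1\{a^TZ\le0\}.$$

**Theorem 4.2** (*Uniform expansion and coverage*). *In Setting II:*

*(i) Uniformly over $F_0\in\mathcal F$,*

$$\max_u\big|S^R_{\hat\Theta}(u)-S^R_{\Theta_0}(u)-\hat Ff_u\big|=O_P(\log n/n),$$

$$\max_u\big|S^R_{\Theta^*}(u)-S^R_{\hat\Theta}(u)-(F^*-\hat F)f_u\big|=O_P(\log n/n).$$

*The second bound is under the joint law of the data and the posterior draw.*

*(ii) For each $F_0\in\mathcal F$, the process $\mathbb G_n$ converges weakly to the centered Gaussian process $\mathbb G$ with covariance $F_0f_uf_{u'}$. The posterior of $\mathbb G_n^*$ converges weakly to the same limit in probability.*

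*(iii) For $0<\tau<1/2$ and $\sigma>0$, (4.1) holds uniformly over all $F_0\in\mathcal F$ with $\max_uF_0f_u^2\ge\sigma^2$.*

Apart from moments and rank, nothing is assumed about the distribution of the regressors or the width of the intervals. The constant $R$ is not a tuning parameter, since the BCS does not depend on it.

The expansion also recovers the computational shortcut of LS, which avoids an optimization for each posterior draw.

**Algorithm 1 (Setting II)**

1. Choose a grid $u_1,\dots,u_G$ on $\mathbb S^d$.
2. Project each $Ru_j$ onto $\hat\Theta$, and set $\hat f_j=\psi(p_{\hat F}(u_j))$.
3. Use the posterior $1-\tau$ quantiles of $\sqrt n\max_jF^*\hat f_j$ and $\sqrt n\max_j|F^*\hat f_j|$ in place of $q_\tau$ and $\tilde q_\tau$.

Theorem 4.2(iii) remains true for these critical values whenever the mesh of the grid tends to zero.

## 5. Efficiency of the estimated set

Let $\mathcal T$ be a linear space of scores at $F_0$. For $s\in\mathcal T$, let $F_{n,s}$ be the point at $t=n^{-1/2}$ on a path with score $s$ that is differentiable in quadratic mean. Let $\Theta_{n,s}$ be the identified set under $F_{n,s}$. In Setting II, $\mathcal T$ consists of all bounded mean-zero functions, and the paths are $(1+ts)\,dF_0$. In Setting I we add the usual condition.

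**Assumption 5.1.** The parameter $\phi$ is pathwise differentiable relative to $\mathcal T$, with efficient influence function $\tilde\ell$ of covariance $I_0^{-1}$. Moreover, $\hat\phi=\phi_0+\hat F\tilde\ell+o_P(n^{-1/2})$.

An estimator $T_n$ is a random nonempty compact set, not necessarily convex. Call it *regular* if $\sqrt n(S^R_{T_n}-S^R_{\Theta_{n,s}})$ converges under $F_{n,s}$ to a law on $C(\mathbb S^d)$ that does not depend on $s$.

**Theorem 5.1.** *Consider Setting I with a differentiable set and Assumption 5.1, or Setting II with $F_0\in\mathcal F$. Let $\mathbb G$ be the Gaussian process of Section 4.*

*(i) $\hat\Theta$ is regular with limit $\mathbb G$. The limit of any regular estimator is the law of $\mathbb G+\mathbb W$ for some $\mathbb W$ independent of $\mathbb G$.*

*(ii) For every estimator $T_n$ and every bounded, continuous, nondecreasing $\ell\ge0$,*

$$\sup_{I\subset\mathcal T\text{ finite}}\ \liminf_{n\to\infty}\ \max_{s\in I}\ E_{n,s}\,\ell\big(\sqrt n\,d_H(T_n,\Theta_{n,s})\big)\ \ge\ E\,\ell(\|\mathbb G\|_\infty).$$

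*Equality holds for $T_n=\hat\Theta$.*

Part (ii) concerns only the Hausdorff distance, and its bound does not depend on $R$. It applies in particular to interval regression with discrete regressors.

## 6. Discussions

A tilting face makes the support function nondifferentiable, but it need not make the set so. When the set is differentiable, the plug-in set is efficient and the posterior needs no correction for inference on the whole set.

Some limits should be noted. The bound on $\nu^T\theta$ in the direction normal to a tilting face remains nondifferentiable, by Theorem 3.2(i). Models that violate (3.1), such as those with tied intersection bounds, fall outside the theory. Our results in Setting I are pointwise in $\phi_0$. The uniform results require a square matrix $M_F$, so they do not cover the sharp set with surplus instruments. We have not studied finite-sample performance.

## Appendix. Proofs

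### A.1. Proof of Proposition 2.1

Put $D=S^R_{K'}-S^R_K=r_K-r_{K'}$. Let $y\in K'$ and $\nu\in\mathbb S^d$, and write $Ru(y,\nu)=y+t\nu$. At $u(y,\nu)$ we have $r_{K'}\le t$ and $r_K\ge\nu^T(y+t\nu)-S_K(\nu)$. Hence

$$\nu^Ty-S_K(\nu)\le D(u(y,\nu)). \tag{A.1}$$

Next fix $u$, and let $(\theta,\nu,r)$ and $(\theta',\nu',r')$ be the nearest-point data of $K$ and $K'$. Since $\theta'-\theta=r\nu-r'\nu'$,

$$D(u)=\nu^T(\theta'-\theta)-\tfrac{r'}2\|\nu-\nu'\|^2=\nu'^T(\theta'-\theta)+\tfrac r2\|\nu-\nu'\|^2. \tag{A.2}$$

In particular,

$$S_{K'}(\nu')-S_K(\nu')\le D(u)\le S_{K'}(\nu)-S_K(\nu). \tag{A.3}$$

Maximizing (A.1) over $y$ and $\nu$ gives one inequality of the proposition, and (A.3) gives the other. The last claim follows by exchanging the sets, since $d_H(K',K)=\|S_{K'}-S_K\|_\infty$. □

### A.2. Proofs of Theorems 3.1–3.3

Write $N=N(K)$, $T_h\theta=\theta+V(\theta)h$ and $D_h=S^R_{K_h}-S^R_K$.

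**Lemma A.1.** *Let $v$ be continuous on $N$ and linear on each normal cone. For every $\epsilon>0$ there is a continuous $V$ with $\|V(\theta)^T\nu-v(\theta,\nu)\|\le\epsilon$ on $N$.*

*Proof.* For each $y\in\mathbb R^d$ choose a matrix $V_y$ with $V_y^T\nu=v(y,\nu)$ whenever $(y,\nu)\in N$. Consider the set of $\theta$ for which some $(\theta,\nu)\in N$ has $\|V_y^T\nu-v(\theta,\nu)\|\ge\epsilon$. This set is compact and excludes $y$. Let $U_y$ be its complement. Take a partition of unity $\{\rho_i\}$ with $\rho_i$ supported in $U_{y_i}$, and put $V=\sum_i\rho_iV_{y_i}$. □

**Lemma A.2.** *Suppose $(\epsilon,V)$ satisfies (c). Let $h_k\to0$ with $h_k/\|h_k\|\to e$, and let $g_k\to g$ in $C^1(B)$. Put $w(\theta)=\nabla g(\theta)^TV(\theta)e$ and $b=\max_B\|\nabla g\|$. Every limit point of*

$$\|h_k\|^{-1}\Big(\max_{K_{h_k}}g_k-\max_Kg_k\Big)$$

*lies within $b\epsilon$ of the interval $[\min_{\mathcal M(g)}w,\max_{\mathcal M(g)}w]$. If $g_k=g$ for all $k$, it lies within $b\epsilon$ of $\max_{\mathcal M(g)}w$.*

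*Proof.* Replacing $K_{h_k}$ by $T_{h_k}K$ changes the ratio by at most $b\epsilon+o(1)$. Uniformly on $K$,

$$g_k(T_{h_k}\theta)=g_k(\theta)+\|h_k\|\big(w(\theta)+o(1)\big).$$

So the modified ratio lies between $w(\theta_k)+o(1)$ and $w(\theta'_k)+o(1)$, where $\theta_k$ is any maximizer of $g_k$ on $K$ and $\theta_k'$ is any maximizer of $g_k\circ T_{h_k}$. Both sequences accumulate in $\mathcal M(g)$. If $g_k=g$, choose $\theta_k$ to maximize $w$ on $\mathcal M(g)$. □

**Proof of Theorem 3.1.** Clearly (b) implies (a).

*(c) implies (b).* The function $g_u(\theta)=R-\|Ru-\theta\|$ has the unique maximizer $\theta_K(u)$ on $K$, where its gradient is $\nu_K(u)$. Put $A_V(u)=V(\theta_K(u))^T\nu_K(u)$. Lemma A.2, applied along convergent sequences $u_k$, gives

$$\limsup_{h\to0}\|h\|^{-1}\max_u|D_h(u)-A_V(u)^Th|\le\epsilon.$$

Two such pairs $(\epsilon,V)$ and $(\epsilon',V')$ therefore satisfy $\|A_V-A_{V'}\|_\infty\le\epsilon+\epsilon'$. So, as $\epsilon\to0$, $V(\theta)^T\nu$ converges uniformly on $N$ to a continuous function $v$ that does not involve $R$. LLA($R$) holds with $A^R(u)=v(\theta_K(u),\nu_K(u))$.

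*(a) implies (c).* The function $\bar v(y,\nu)=A^R(u(y,\nu))$ is uniformly continuous on $B\times\mathbb S^d$ and equals $v$ on $N$. Proposition 2.1 gives $d_H(K_h,K)=O(\|h\|)$. Apply (A.1) to $(K,K_h)$ and to $(K_h,K)$. Uniformly over $y\in K_h$, $\theta\in K$ and $\nu\in\mathbb S^d$,

$$\nu^Ty-S_K(\nu)\le\bar v(y,\nu)^Th+o(\|h\|), \tag{A.4}$$

$$\nu^T\theta-S_{K_h}(\nu)\le-\bar v(\theta,\nu)^Th+o(\|h\|). \tag{A.5}$$

For $(\theta,\nu)\in N$, the point $y_h=\theta_{K_h}(u(\theta,\nu))$ tends to $\theta$. By (A.2),

$$\nu^T(y_h-\theta)\ge v(\theta,\nu)^Th+o(\|h\|). \tag{A.6}$$

*Step 1: $v$ is linear on normal cones.* Let $\xi_1,\xi_2$ be normals at $\theta$, and put $\xi=\xi_1+\xi_2$. Take $y_h$ from (A.6) for the direction of $\xi$. If $\xi=0$, take any $y_h\in K_h$ tending to $\theta$. By (A.6) and (A.4),

$$v(\theta,\xi)^Th\le\xi^T(y_h-\theta)+o(\|h\|)\le\big(v(\theta,\xi_1)+v(\theta,\xi_2)\big)^Th+o(\|h\|).$$

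The direction of $h$ is arbitrary, so $v(\theta,\xi)=v(\theta,\xi_1)+v(\theta,\xi_2)$. An additive, positively homogeneous map on a convex cone extends to a linear map. Take $V$ from Lemma A.1.

*Step 2: $K_h$ is close to $T_hK$.* For $y\in K_h$, let $z=y-V(y)h$ and let $\theta$ be the projection of $z$ on $K$. Then $y-\theta=O(\|h\|)$. If $z\ne\theta$, put $\nu=(z-\theta)/\|z-\theta\|$, so that $(\theta,\nu)\in N$. By (A.4),

$$\|z-\theta\|=\nu^Ty-S_K(\nu)-\nu^TV(y)h\le\epsilon\|h\|+o(\|h\|).$$

Hence $\|y-T_h\theta\|\le\epsilon\|h\|+o(\|h\|)$, uniformly in $y$.

*Step 3: $T_hK$ is close to $K_h$.* For $\theta\in K$, let $z=T_h\theta$ and let $y$ be the projection of $z$ on $K_h$. If $z\neq y$, put $\nu=(z-y)/\|z-y\|$. By (A.5),

$$\|z-y\|=\nu^Tz-S_{K_h}(\nu)\le\big(V(\theta)^T\nu-\bar v(\theta,\nu)\big)^Th+o(\|h\|).$$

Now $(y,\nu)\in N(K_h)$ and $y-\theta=O(\|h\|)$. Also $N(K_h)\to N$ in Hausdorff distance, by the continuity of nearest points. So $(\theta,\nu)$ is uniformly within $o(1)$ of $N$, and the right side is at most $\epsilon\|h\|+o(\|h\|)$. □

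**Proof of Theorem 3.2.** (i) At a maximizer $\theta$ of $g$ on $K$, the vector $\nabla g(\theta)$ is a normal, possibly zero. Letting $\epsilon\to0$ in Lemma A.2 replaces $w(\theta)$ by $v(\theta,\nabla g(\theta))^Te$, and this gives the formula.

Suppose $v(\theta,\nabla g(\theta))$ equals a constant $A_g$ on $\mathcal M(g)$ for every $g\in\mathcal G$. Then $g\mapsto A_g$ is continuous, because maximizers of $g_k$ accumulate in $\mathcal M(g)$ when $g_k\to g$. Lemma A.2 and the compactness of $\mathcal G$ give the uniform expansion. If the vector is not constant for some $g$, the maximum in the formula is not linear in $h$.

(ii) Suppose LLA($\infty$) holds with derivative $A$. Then $K_h\to K$, so $\nu_{K_h}\to\nu_K$ uniformly. By (A.3), LLA($R$) holds with $A^R(u)=A(\nu_K(u))$, and so $v(\theta,\nu)=A(\nu)$. The converse is (i) applied to the linear functions $\theta\mapsto\nu^T\theta$.

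(iii) Apply (i) to $g_u(\theta)=R-\|Ru-\Pi\theta\|$ for $u\in\mathbb S^m$. The maximizers are the $\theta\in K$ with $\Pi\theta=\theta_{\Pi K}(u)$, and the gradient there is $\Pi^T\nu_{\Pi K}(u)$. As $u$ varies, $(\theta_{\Pi K}(u),\nu_{\Pi K}(u))$ runs through $N(\Pi K)$. □

**Proof of Theorem 3.3.** *Necessity.* Linearity was proved in Step 1 above. Let $\theta=t\theta_1+(1-t)\theta_2$ with $t\in[0,1]$, where $\theta_1$ and $\theta_2$ lie in the face with normal $\nu$. Take $y_{1h}$ and $y_{2h}$ from (A.6). The point $ty_{1h}+(1-t)y_{2h}$ lies in $K_h$ and tends to $\theta$. By (A.6) and (A.4),

$$\big(tv(\theta_1,\nu)+(1-t)v(\theta_2,\nu)\big)^Th\le v(\theta,\nu)^Th+o(\|h\|).$$

The direction of $h$ is arbitrary, so $v(\cdot,\nu)$ is affine.

*Sufficiency.* Take $V$ from Lemma A.1. Put $K_h=\operatorname{conv}(T_hK)$ and $A(u)=v(\theta_K(u),\nu_K(u))$. Since $T_h\theta_K(u)\in K_h$, we have

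$$D_h(u)\ge A(u)^Th-\epsilon\|h\|-O(\|h\|^2)$$

uniformly in $u$.

For the upper bound, let $h_k\to0$, $h_k/\|h_k\|\to e$ and $u_k\to u$. By Carathéodory's theorem,

$$\theta_{K_{h_k}}(u_k)=\sum_{i=0}^dt_{ik}\,T_{h_k}\theta_{ik}$$

with convex weights $t_{ik}$ and points $\theta_{ik}\in K$. Along a subsequence, $t_{ik}\to t_i$ and $\theta_{ik}\to\theta_i$, with $\sum_it_i\theta_i=\theta_K(u)$. Every $\theta_i$ with $t_i>0$ therefore lies in the face with normal $\nu_K(u)$. By (A.2),

$$D_{h_k}(u_k)\le\sum_it_{ik}\,\nu_K(u_k)^TV(\theta_{ik})h_k.$$

Since $v$ is affine on that face, $\limsup_kD_{h_k}(u_k)/\|h_k\|\le A(u)^Te+\epsilon$.

Thus for each $j$ there are a family $K^j_h$ and a radius $\delta_j$ such that the LLA error is at most $\|h\|/j$ for $\|h\|\le\delta_j$. Arrange that $\delta_j$ decreases strictly to zero, and use $K^j_h$ when $\delta_{j+1}<\|h\|\le\delta_j$. □

### A.3. Proofs of Theorem 3.4 and Corollary 3.1

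**Proof of Theorem 3.4.** Choose $B$ with $K$ in its interior. For small $h$ we have $\max_i\Psi_i(\bar\theta,\phi_0+h)\le-\gamma$ for some $\gamma>0$, and $K_h$ misses the boundary of $B$. By convexity, $K_h$ lies in the interior of $B$. Moving a point of $K$ or $K_h$ a fraction $O(\|h\|)$ of the way to $\bar\theta$ puts it in the other set. So $K_h\to K$.

By Slater's condition, each $(y,\nu)\in N(K_h)$ has a multiplier $\lambda$ as in the statement. Convexity gives

$$\lambda^T\Psi(z,\phi_0+h)\ge\nu^T(z-y)\quad\text{for all }z. \tag{A.7}$$

Taking $z=\bar\theta$ gives $\|\lambda\|_1\le2R_0/\gamma$.

*Sufficiency.* Fix $u$. Let $(\theta,\nu,\lambda)$ and $(\theta',\nu',\lambda')$ belong to $K$ and $K_h$. Put $\Delta(z)=\Psi(z,\phi_0)-\Psi(z,\phi_0+h)$. By (A.2), (A.7) and the feasibility of $\theta$ and $\theta'$,

$$\lambda'^T\Delta(\theta)\le\nu'^T(\theta'-\theta)\le D_h(u)\le\nu^T(\theta'-\theta)\le\lambda^T\Delta(\theta').$$

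Moreover $\Delta(z)=-\nabla_\phi\Psi(z,\phi_0)h+o(\|h\|)$ uniformly on $B$. Along any sequences $h_k\to0$ and $u_k\to u$, all limit points of $\lambda$ and $\lambda'$ are multipliers for $(\theta_K(u),\nu_K(u))$. By (3.1), all such multipliers give the same value of $v$. This proves both the continuity of $v$ and LLA($R$).

*Necessity.* Take $(\epsilon,V)$ from (c). The point $\theta+V(\theta)h$ is within $\epsilon\|h\|+o(\|h\|)$ of $K_h$. So, for each constraint $i$ binding at $\theta$,

$$\big(V(\theta)^T\nabla_\theta\Psi_i+\nabla_\phi\Psi_i\big)^Th\le C\epsilon\|h\|+o(\|h\|),$$

where $C$ is a local Lipschitz constant of $\Psi$. The vector in parentheses thus has norm at most $C\epsilon$. If $\sum_ic_i\nabla_\theta\Psi_i=0$, it follows that $\|\sum_ic_i\nabla_\phi\Psi_i\|\le C\epsilon\|c\|_1$. Let $\epsilon\to0$. □

**Proof of Corollary 3.1.** The binding gradients are distinct rows of $\Sigma$, up to sign, so Theorem 3.4 gives (i). Put $a=\Sigma^{-1}\nu$, with positive and negative parts $a_+$ and $a_-$. For a perturbation $h=(h_1,h_2,H)$ of $(\phi_1,\phi_2,\Sigma)$,

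$$v(\theta,\nu)^Th=a_+^Th_2-a_-^Th_1-a^TH\theta .$$

If $w=\theta-\theta'\neq0$, the symmetric matrix $H=aw^T+wa^T$ has $a^THw>0$. Hence $v(\cdot,\nu)$ is injective on each face. For $d\ge2$ the parallelotope $K$ has faces with more than one point, so Theorem 3.2(ii) gives (ii).

By Theorem 3.2(iii), $\Pi\Theta(\cdot)$ is differentiable if and only if $\Pi$ is injective on each face with a normal of the form $\Pi^T\eta$. Such a face is spanned by those columns $b_j$ of $\Sigma^{-1}$ that satisfy $\eta^T\Pi b_j=0$. So the condition is that, for every $\eta$, the vectors $\Pi b_j$ orthogonal to $\eta$ are linearly independent.

If all minors are nonzero, at most $m-1$ of the vectors $\Pi b_j$ are orthogonal to $\eta$, and they are independent. If some $m$ of them are dependent, then some $\eta$ is orthogonal to all $m$, and the condition fails. □

### A.4. Proofs for Section 4

**Lemma A.3.** *Suppose $\mathbb G_n$, and in probability the posterior of $\mathbb G_n^*$, converge weakly to a nonzero centered Gaussian element $\mathbb G$ of $C(\mathbb S^d)$. Suppose also that $\Theta_0$ stays in a fixed compact subset of the open ball of radius $R$. Then (4.1) holds for $0<\tau<1/2$.*

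*Proof.* Let $H$ be the distribution function of $\max_u\mathbb G(u)$ or of $\|\mathbb G\|_\infty$. Both functionals are convex, so $H$ is log-concave (Borell, 1974). It is positive on $(0,\infty)$, since a centered Gaussian measure on a separable Banach space charges every ball around zero. Since some $\mathbb G(u)$ is nondegenerate, $H<1$ everywhere and $H(0)\le1/2$. Hence $H$ is continuous and strictly increasing on $(0,\infty)$, and its $1-\tau$ quantile is positive.

By Proposition 2.1, with probability tending to one, $J=\max\mathbb G_n^*$ and $\tilde J=\|\mathbb G^*_n\|_\infty$. So $q_\tau$ and $\tilde q_\tau$ converge in probability to the corresponding quantiles. By the same proposition, the events in (4.1) are then $\{\max(-\mathbb G_n)\le q_\tau\}$ and $\{\|\mathbb G_n\|_\infty\le\tilde q_\tau\}$. Finally, $-\mathbb G$ has the same law as $\mathbb G$. □

**Proof of Theorem 4.1.** Apply LLA($R$) at $\hat\phi$ and at the posterior draw $\phi$. Uniformly in $u$,

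$$\mathbb G_n=(A^R)^T\sqrt n(\hat\phi-\phi_0)+o_P(1),\qquad \mathbb G_n^*=(A^R)^T\sqrt n(\phi-\hat\phi)+o_P(1).$$

Now use Assumption 2.1 and Lemma A.3. □

In Setting II, let $\mathcal P=\{(a,\theta):\|a\|\le2C_0,\ \|\theta\|\le R\}$. Below, $c$ and $C$ denote positive constants depending only on $(C_0,R,d)$. On $\mathcal P$, the function $\psi(\cdot)(X)$ is bounded by $CL(X)$ and is $CL(X)$-Lipschitz.

**Lemma A.4.** *Let $F\in\mathcal F$, let $F'L<\infty$, and put $\Delta=(F'-F)\psi$. Suppose that for some $\alpha\le c$,*

$$\|\Delta\|_\infty\le\alpha,\qquad|\Delta(p)-\Delta(p')|\le\alpha\|p-p'\|+\alpha^2\quad\text{for all }p,p'\in\mathcal P. \tag{A.8}$$

*Then $\max_u|S^R_{\Theta(F')}(u)-S^R_{\Theta(F)}(u)-\Delta(p_F(u))|\le C\alpha^2$.*

*Proof.* We have $\Delta(a,0)=S_{G_{F'}}(a)-S_{G_F}(a)$ and $\Delta(a,0)-\Delta(a,\theta)=a^T(M_{F'}-M_F)\theta$. For $c$ small, it follows that

$$\|M_{F'}^{-1}\|\le2C_0,\qquad\|M_{F'}^{-1}-M_F^{-1}\|\le C\alpha,\qquad d_H(\Theta(F'),\Theta(F))\le C\alpha\le1.$$

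The set $\Theta(F)$ lies in the ball of radius $C_0^2\le R-2$, so both sets lie in the ball of radius $R-1$.

Fix $u$. Let $(a,\theta)=p_F(u)$ and $(a',\theta')=p_{F'}(u)$, with normals $\nu,\nu'$ and distances $r,r'\ge1$. Then $F\psi(a,\theta')=\nu^T(\theta-\theta')$, while $F'\psi(a,\theta')\ge0$ because $\theta'\in\Theta(F')$. Hence $\nu^T(\theta'-\theta)\le\Delta(a,\theta')$. Exchanging the roles gives $\nu'^T(\theta'-\theta)\ge\Delta(a',\theta)$. With $t=\|\nu-\nu'\|$, (A.2) yields

$$\Delta(a',\theta)+\tfrac12t^2\le S^R_{\Theta(F')}(u)-S^R_{\Theta(F)}(u)\le\Delta(a,\theta')-\tfrac12t^2 .$$

Next, $\|a-a'\|\le C(t+\alpha)$. Also $\|\theta-\theta'\|=\|r\nu-r'\nu'\|\le C(t+\alpha)$, since $|r-r'|\le C\alpha$. By (A.8), the error in the statement is at most

$$C\alpha(t+\alpha)+\alpha^2-\tfrac12t^2,$$

and the maximum of this expression over $t$ is of order $\alpha^2$. □

**Proof of Theorem 4.2.** (i) Take a $1/n$-net of $\mathcal P$ with at most $Cn^{2d}$ points. Consider the functions $\psi(p)$ and $(\psi(p)-\psi(p'))/\|p-p'\|$, for distinct net points $p,p'$. There are at most $Cn^{4d}$ of them, and they have envelope $CL$. Let $W$ be the largest absolute value of $\hat F-F_0$ over these functions. Symmetrization and the sub-Gaussian maximal inequality (van der Vaart and Wellner, 1996, Sections 2.2–2.3) give $EW\le C\sqrt{\log n/n}$.

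The Lipschitz constant $\Lambda$ of $(\hat F-F_0)\psi$ is at most $C(\hat FL+F_0L)=O_P(1)$. Passing to the nearest net points shows that (A.8) holds with

$$\alpha=W+\Lambda/n+\sqrt{2(W+\Lambda)/n}=O_P\big(\sqrt{\log n/n}\big),$$

uniformly over $\mathcal F$. Lemma A.4 gives the first expansion.

For the posterior, use the representation

$$F^*=\frac{e_0Q+\sum_ie_i\delta_{X_i}}{e_0+\sum_ie_i}.$$

Here the $e_i$ are standard exponential for $i\ge1$, $e_0$ is gamma with shape equal to the mass of $\mu$, and $Q$ is a draw from the prior. All are independent of each other and of the data. If $\mu=0$, take $e_0=0$. Then

$$(F^*-F_0)\psi=\frac{e_0(Q-F_0)\psi+\sum_ie_i\big(\psi(\cdot)(X_i)-F_0\psi\big)}{e_0+\sum_ie_i}. \tag{A.9}$$

The term in $e_0$ contributes $O_P(1/n)$ to both the supremum norm and the Lipschitz constant, because $QL=O_P(1)$. The other summands are i.i.d. and centered, with envelope and Lipschitz constant $Ce_i(L(X_i)+F_0L)$. So the preceding argument applies to $F^*$ as well. Subtracting the two expansions gives the second claim.

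(ii) and (iii). Take any sequence $F_0=F_{0,n}$ in $\mathcal F$. Every subsequence has a further subsequence along which $M_{F_0}$ and $G_{F_0}$ converge, and the covariance kernels of $\psi$ converge uniformly on $\mathcal P^2$. This follows from the theorems of Blaschke and Arzelà–Ascoli. Along such a subsequence, $p_{F_0}$ converges uniformly to a continuous map $p$.

For two independent posterior draws, with weights $e_i^{(1)}$ and $e_i^{(2)}$, consider the three processes

$$n^{-1/2}\sum_i\omega_i\big(\psi(\cdot)(X_i)-F_0\psi\big),\qquad\omega_i=1,\quad e_i^{(1)}-1,\quad e_i^{(2)}-1. \tag{A.10}$$

They are uncorrelated and have the same covariance. Lyapunov's theorem gives their joint finite-dimensional convergence. After symmetrization, each is conditionally sub-Gaussian for a random multiple of the Euclidean metric on $\mathcal P$, and that multiple has bounded expectation. Dudley's entropy bound then shows that the expected modulus of continuity at scale $\eta$ is $O(\eta\sqrt{\log(1/\eta)})$, uniformly in $n$. So the three processes converge in $C(\mathcal P)$ to independent copies of a centered Gaussian process $\mathbb H$.

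By (A.9), $\sqrt n(F^*-\hat F)\psi$ differs from the corresponding process in (A.10) by $o_P(1)$. By (i), $\mathbb G_n$ and the two copies of $\mathbb G_n^*$ therefore converge jointly to three independent copies of $\mathbb G=\mathbb H\circ p$.

Consequently, the posterior expectation of any bounded continuous function of $\mathbb G_n^*$ has the correct limiting mean and a vanishing variance. This is the two-copy argument of Bücher and Kojadinovic (2019), and it shows that the posterior converges weakly in probability. Constant sequences $F_{0,n}$ give (ii).

Under the bound in (iii), $\max_u\operatorname{Var}\mathbb G(u)\ge\sigma^2$. Lemma A.3 then gives (4.1) along the subsequence. Since the original sequence was arbitrary, the convergence is uniform.

For Algorithm 1, note that $\hat F\hat f_j=0$, so $F^*\hat f_j=(F^*-\hat F)\psi(p_{\hat F}(u_j))$. Also $p_{\hat F}\to p$ uniformly in probability. By asymptotic equicontinuity, the two grid maxima differ from $J$ and $\tilde J$ by $o_P(1)$. □

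### A.5. Proof of Theorem 5.1

We use Theorems 3.11.2 and 3.11.5 of van der Vaart and Wellner (1996). They concern asymptotically normal experiments indexed by a linear subspace $\mathcal T$ of a Hilbert space, and a parameter $\kappa_n(s)$ with values in a Banach space. Suppose that $\sqrt n(\kappa_n(s)-\kappa_n(0))\to\dot\kappa(s)$ for a continuous linear map $\dot\kappa$. Suppose also that there is a tight $\mathbb G$ with $b^*\mathbb G\sim\mathcal N(0,\|\dot\kappa^*b^*\|^2)$ for every continuous linear functional $b^*$. Then the limit of every regular estimator is a convolution with the law of $\mathbb G$. Moreover, for every subconvex loss, the local asymptotic minimax risk is at least the expected loss at $\mathbb G$.

Take $\kappa_n(s)=S^R_{\Theta_{n,s}}\in C(\mathbb S^d)$. In Setting I, put $f_u=A^R(u)^T\tilde\ell$. In both settings,

$$\dot\kappa(s)(u)=F_0(f_us).$$

In Setting I this follows from LLA($R$). In Setting II it follows from Lemma A.4, because $\Delta=tF_0(s\psi)$ has supremum norm and Lipschitz constant $O(t)$.

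The map $u\mapsto f_u$ is continuous into the closure of $\mathcal T$ in $L^2(F_0)$. Hence $\dot\kappa$ is continuous, and its adjoint sends a signed measure $m$ on $\mathbb S^d$ to $\int f_u\,dm(u)$. The squared norm of this function is the variance of $\int\mathbb G\,dm$. So the cited theorems apply with our $\mathbb G$, and they give the convolution statement.

For any nonempty compact set $T$, we have $\|S^R_T-S^R_{\Theta_{n,s}}\|_\infty\le d_H(T,\Theta_{n,s})$. The loss $\ell(\|\cdot\|_\infty)$ is subconvex. The lower bound in (ii) follows.

Finally, $\mathbb G_n=\sqrt n\hat Ff_{(\cdot)}+o_P(1)$ in both settings. By Le Cam's third lemma, $\mathbb G_n$ converges under $F_{n,s}$ to $\mathbb G+\dot\kappa(s)$. Thus $\hat\Theta$ is regular with limit $\mathbb G$. By Proposition 2.1, $\sqrt n\,d_H(\hat\Theta,\Theta_{n,s})$ converges in law to $\|\mathbb G\|_\infty$ under every $F_{n,s}$. This gives equality in (ii). □
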